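# Substructures of Polylogarithmic Size Identify All Strongly Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Substructure Networks (GSN) supply message passing with subgraph counts. Their universality guarantee assumes the Reconstruction Conjecture and uses substructures on $n-1$ vertices, yet in experiments very small substructures tell strongly regular graphs apart. We prove that substructures on $(\log n)^{O(1)}$ vertices distinguish every strongly regular graph from every non-isomorphic graph and recover its vertex orbits. The result is unconditional. We also show that size $\Omega(\log^3 n/\log\log n)$ is necessary, at any depth of message passing, and that this is the exact order for Latin square graphs. Substructure size therefore grows strictly faster than the Weisfeiler-Leman dimension of strongly regular graphs, which was recently shown to be $\Theta(\log n)$.

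## 1 Introduction

Message passing neural networks are bounded by the Weisfeiler-Leman (WL) test. Bouritsas, Frasca, Zafeiriou and Bronstein [1] overcame this bound by telling each vertex and edge how often it occurs in each role of each substructure from a fixed collection. Counting a substructure on $k$ vertices takes time $n^{O(k)}$, so the value of the approach depends on how small $k$ can be.

For arbitrary graphs, counts alone can fail at any fixed fraction $k/n<1$ [7]. The evidence for small substructures in [1] comes from strongly regular (SR) graphs, the standard hard benchmark for expressivity. There, six vertices suffice for all the tested graphs, which have up to 35 vertices. This raises three questions. (a) Do small substructures suffice for all SR graphs? (b) Do their counts separate all the vertices that an equivariant feature can separate? (c) How fast must their size grow?

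We answer (a) and (b) affirmatively, with polylogarithmic size. For (c) we prove a lower bound of order $\log^3 n/\log\log n$ and match it on Latin square graphs. To our knowledge, no subpolynomial upper bound was known for general SR graphs, and the best lower bound was the $\Omega(\log n)$ implied by [2, 3].

The upper bound does not follow from the logarithmic WL dimension proved in [2, 3]. The WL test iterates exact comparisons of counts, whereas a subgraph count is a single polynomial of low degree. For example, 2-FWL separates $C_{2t}$ from two copies of $C_t$, but no substructure on fewer than $t$ vertices does.

Our proof works modulo a small prime. We show that, relative to a few distinguished vertices, the indicator of every vertex is congruent to a combination of small subgraph counts. We then sum over all choices of the distinguished vertices without losing this information.

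## 2 Preliminaries

Graphs are simple and undirected, $A$ is the adjacency matrix and $N(v)$ is the neighbourhood of $v$. We write $\ell=\log_2 n$ and take $n$ to be large. The constants in $O(\cdot)$ and $\lesssim$, and the exponents in "polylogarithmic", are absolute.

### 2.1 Substructures and counting expressions

By $\mathrm{GSN}_k$ we mean either variant of GSN (vertex or edge counts), equipped with all connected substructures on at most $k$ vertices. It does not matter whether the counts are induced. They are linearly interchangeable with the homomorphism counts from connected graphs on at most $k$ vertices, rooted at a vertex or an edge [13].

An *expression* is an integer linear combination of sums $\sum_{v_1,\dots,v_c}\Pi$. Here $\Pi$ is a product of adjacency and equality indicators on the $v_i$ and on some free variables. The *cost* of the expression is the largest $c$. Costs add under products and do not grow under linear combinations.

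Two graphs are *$k$-equivalent* if they have the same counts of all connected substructures on at most $k$ vertices. They then agree on every expression of cost at most $k$ without free variables, since such an expression is a combination of homomorphism counts. With a sum readout, $\mathrm{GSN}_k$ distinguishes any two graphs that are not $k$-equivalent.

Vertices substituted for free variables are called *pins*. An expression is *short* if its cost, its number of pins and the bit length of its values are polylogarithmic.

### 2.2 Strongly regular graphs

An SR graph with parameters $(n,d,\lambda,\mu)$ is $d$-regular, with $\lambda$ common neighbours for adjacent pairs and $\mu$ for non-adjacent pairs. This says that certain sums of squares of cost at most 4 vanish, so it is preserved by 4-equivalence.

The graph is *primitive* if it and its complement are connected. Its eigenvalues are then $d$, $\theta>0$ and $-m<-1$, where
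$$\theta-m=\lambda-\mu,\qquad \theta m=d-\mu,\qquad (n-d-1)\mu=d(d-1-\lambda).$$
We use three results on primitive SR graphs.

- **(F1)** The multiplicity $f$ of $\theta$ or of $-m$ satisfies $n\le f(f+3)/2$ (the absolute bound, see [6]).
- **(F2)** If $d\le (n-1)/2$, then $|N(x)\triangle N(y)|\ge d/2$ for all $x\ne y$ [4].
- **(F3)** If $\lambda>3m\mu$, then $m$ is an integer, and the graph is the point graph of a net with $m$ parallel classes or the block graph of a Steiner 2-design with block size $m$ ([5], in the form of [2, Theorem 4.1]).

The *Latin square graph* of a Latin square of order $q$ has the $n=q^2$ cells as vertices. Two cells are adjacent if they share a row, a column or a symbol.

### 2.3 Two elementary tools

**Lemma 2.1.** *Among $M$ distinct vectors, some vector is singled out by at most $\log_2M$ of its coordinates. Every $\mathbb F_p$-valued function on $M$ distinct vectors over $\mathbb F_p$ is a polynomial of degree at most $(p-1)\log_2M$.*

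*Proof.* Repeatedly choose a non-constant coordinate and keep the vectors with its rarest value. This proves the first claim. By Fermat's theorem, the indicator of the surviving vector has the stated degree. Deleting that vector and repeating gives a triangular basis. ∎

**Lemma 2.2** (shared trials, cf. [3]). *Suppose that at most $n^2$ tasks read one sequence of independent trials. Each task needs at most $T$ successes, and at each trial succeeds with conditional probability at least $\pi$. Then some sequence of $O((T+\ell)/\pi)$ trials completes every task.*

*Proof.* Apply Chernoff's bound and a union bound. ∎

## 3 How large must the substructures be?

### 3.1 Universality on strongly regular graphs

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds for every sufficiently large SR graph $G$ and every $k\ge \log^C n$.*

1. *Every graph that is $k$-equivalent to $G$ is isomorphic to $G$. In particular, $\mathrm{GSN}_k$ distinguishes $G$ from every non-isomorphic graph.*
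2. *Two vertices of $G$ have the same structural features if and only if they lie in the same orbit of $\mathrm{Aut}(G)$.*

Fix a prime $p$ and a tuple $\beta$ of pins. A *name* for a vertex $x$ is an expression $F_x$ with
$$F_x(\beta,v)\equiv \mathbf 1[v=x]\pmod p\qquad\text{for all vertices }v.$$
Nothing is required of $F_x$ at other tuples or in other graphs.

**Proposition 3.2.** *Let $G$ be any graph in which all vertices have names of cost at most $c$, modulo the same prime $p$ and over the same $s\ge1$ pins. Then both conclusions of Theorem 3.1 hold with $k=O(ps(c+1)\log n)$.*

*Proof.* Let $G'$ have $n$ vertices. The *type* of an $s$-tuple $\beta'$ of $G'$ is the vector of residues modulo $p$ of
$$\sum_vF_x(v)F_y(v),\qquad \sum_vF_x(v)F_y(v)F_z(v),\qquad \sum_{u,v}A_{uv}F_x(u)F_y(v).$$
Here $x,y,z$ range over $V(G)$, and all expressions are evaluated in $G'$ at the pins $\beta'$.

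Suppose that $\beta'$ has the type that $\beta$ has in $G$. By the first family of residues, the $F_x$ form an orthonormal basis of $\mathbb F_p^{V(G')}$. By the second, $F_x^2=F_x$, and $F_xF_y=0$ for $x\neq y$. Hence the $F_x$ are the indicators of the $n$ vertices of $G'$. By the third family, the resulting bijection is an isomorphism.

If $G'\not\simeq G$, the multisets of types in the two graphs therefore differ. By Fourier inversion, some linear form $L$ in the coordinates of the type has different distributions modulo $p$. So for some residue $a$, the expression $t=1-(L-a)^{p-1}$ is congruent to 1 on different numbers of tuples in $G$ and $G'$. On all other tuples it is congruent to 0.

Choose $J=O(s\log n)$ with $p^J>n^s$, and put
$$T(t)=\sum_{i=J}^{2J-1}\binom{2J-1}{i}t^i(1-t)^{2J-1-i}.$$
Then $t^J$ divides $T$, and $(1-t)^J$ divides $1-T$. Hence $\sum_{\beta'}T(t(\beta'))$ is congruent modulo $p^J$ to the number of tuples with $t\equiv1$. This expression has no free variables, has the stated cost, and takes different values on $G$ and $G'$.

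For the second conclusion, take $G'=G$ and append to the type the residues of all the $F_x(v)$, for one more free variable $v$. If two vertices are in different orbits, the same argument gives an expression in $v$ that separates them. ∎

The main work is to produce the names.

**Proposition 3.3.** *Let $G$ be a primitive SR graph with $d\le(n-1)/2$, other than a square lattice graph or a triangular graph. Then all its vertices have names of polylogarithmic cost, modulo one polylogarithmic prime and over one tuple of polylogarithmically many pins.*

The proof is in Appendices A.1–A.3.

*Proof of Theorem 3.1.* Complementation preserves $k$-equivalence and the cost of expressions, so assume $d\le(n-1)/2$. Imprimitive SR graphs are vertex-transitive and determined by their parameters. By (F3), so are large square lattice and triangular graphs. Propositions 3.2 and 3.3 cover all other cases. ∎

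### 3.2 Can smaller substructures suffice?

**Theorem 3.4.** *There is a constant $c>0$ such that, for infinitely many $n$, there are $2^{\Omega(\log^2n)}$ pairwise non-isomorphic Latin square graphs on $n$ vertices, no two of which are distinguished by $\mathrm{GSN}_k$ for $k\le c\log^3n/\log\log n$. This holds for both variants and at every depth.*

**Theorem 3.5.** *Every Latin square graph is determined by its counts of substructures on $O(\log^3n/\log\log n)$ vertices.*

The proofs are in Appendices A.4 and A.5. The order of growth has a simple source. Resolving the possible symmetries can take $\Theta(\log^2n)$ simultaneous tests, and reaching the location of each test takes $\Theta(\log n/\log\log n)$ vertices.

## 4 Related Work

**Substructure counting.** Barceló et al. [13] describe the power of GSN through homomorphism counts. Hartman et al. [14] reconstruct certain graphs from rooted counts of size $n-1$. Nýdl [7] shows that counts up to a fixed fraction of $n$ do not determine general graphs. Our use of Lemma 2.1 is in the spirit of Müller's edge reconstruction theorem [8].

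**Strongly regular graphs.** Babai [4] showed that adjacency to $O((n/d)\log n)$ pins separates all vertices. The closest results to ours are those of Novotný [2] and Dbouk et al. [3], who prove that the WL dimension is $\Theta(\log n)$.

The proof of Proposition 3.3 owes much to both. Restricted walks and shared trials come from [3]. From [2] come the shortening and passing on of lists, the moment conditions on labels, and the alternative between shrinking common neighbourhoods and finding large cliques. Both papers use level sets of counting functions, which short expressions cannot generally compute. We replace these by linear operations and a rank argument, and prove everything we need beyond (F1)–(F3).

**Other ingredients.** The polynomial $T$ is a modulus amplifier of the kind used by Toda and by Beigel and Tarui [9]. The lower bound adapts the parity constructions of [10, 11] and uses Shannon's counting argument for circuits. Appendix A.5 combines cube generating sequences [12] with precomputation in the manner of Lupanov. A cubic logarithmic bound also appears for first-order descriptions of finite groups [15].

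## 5 Conclusion

On strongly regular graphs, GSN is universal with substructures of polylogarithmic size, and no reconstruction hypothesis is needed. The exponent given by our proof is large, and we have not optimised it. It must be at least 3. Whether the bound for Latin square graphs holds for all SR graphs remains open.

## Appendix A. Deferred Proofs

### A.1 Proposition 3.3 for dense and geometric graphs

By Lemma 2.1, a vertex has a name of polylogarithmic cost as soon as short expressions over the common pins separate it, modulo $p$, from every other vertex. Put $h=n/d$.

**Dense graphs.** If $h\le\ell^{2000}$, then by (F2) adjacency to $O(h\ell)$ random pins separates all pairs with positive probability. We take $p=2$.

**Geometric graphs.** Suppose $\lambda>3m\mu$, and again take $p=2$. The case $m=2$ of (F3) gives the two excluded families, so $m\ge3$. The net or design supplies cliques, called *lines*, with the following standard properties.

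- Each line has $t$ vertices, each vertex is on $m$ lines, and each edge is on one line.
- A vertex off a line has $\alpha\in\{m-1,m\}$ neighbours on it.
- Two vertices of a line have $(m-1)(\alpha-1)$ common neighbours off it.
- $\mu=m\alpha$ and $\frac23t^2\le n\le t^2$, and there are $nm/t$ lines.

The inequality $\lambda>3m\mu$ gives $t\ge m^3$. Since $n(\alpha/t)^4<1$, each line is the intersection of the closed neighbourhoods of four of its vertices. Its indicator is therefore short.

Fix $x\ne x'$ and work over $\mathbb F_2$. For a set $S$ of lines put $\phi_S=\sum_{u\in S}\mathbf 1_u$. Note that $(A+mI)\mathbf 1_T=\phi_{S}$, where $S$ consists of the lines meeting $T$ in an odd number of vertices.

We maintain a set $U$ of lines and a bound $1\le y\le\min(|U|,t/\ell)$. Each $u\in U$ has a set $S_u\ni u$ with $|S_u|\le y$ and
$$\phi_{S_u}=M_u(e_x+e_{x'}),$$
where $M_u$ is a product of copies of $A+mI$ and of diagonal matrices given by short expressions. Initially $U$ and every $S_u$ consist of the lines through exactly one of $x,x'$, and $y=|U|$.

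While $|U|<t/\ell^3$, a trial consists of $K=\lceil\ell^2\rceil$ independent uniform pairs $(z,c)$, with $z$ a line and $c$ a vertex.

- If $y\le t/(m\ell)$, put $Z=z$, $\kappa=1$ and $y'=my$.
- Otherwise put $Z=z\cap N(c)$, $\kappa=m/t$ and $y'=m(1+2\kappa y)$.

In both cases $y'\le\min(t/\ell,\,3\ell m\kappa y)$.

Call a vertex of $u$ *private* if it lies on no other line of $U\cup S_u$. There are at least $0.9t$ of these. Let $T=Z\cap\operatorname{supp}\phi_{S_u}$. The pair $(z,c)$ *hits* $u$ if $z\ne u$ meets $u$ in a private vertex $a\in Z$, if $m|T|\le y'$, and, in the second case, if $c\notin z$. The $m-2$ other lines through $a$ are then *children*. Each child belongs to the set of at most $y'$ lines represented by $(A+mI)\mathbf 1_T$.

The line $z$ meets $u$ in a private vertex with probability at least $0.6$. Given that $c$ is a neighbour of $a$ off $z$, it is adjacent to any other given vertex of $z$ with probability at most $m/t$. By Markov's inequality, $u$ is therefore hit with probability between $\kappa/10$ and $1.5\kappa$. Two given lines are hit by the same pair with probability at most $1.5\kappa^2$.

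The children produced by one pair are distinct. A given line is a child of a given pair with probability at most $1.5|U|/t=o(1/K)$. Hence the number of distinct children in a trial has mean $\Omega(mK\kappa|U|)$. Since $K\kappa|U|\ge1$, its second moment is $O((mK\kappa|U|)^2)$.

By the Paley–Zygmund inequality, with constant probability the children form a set $U'$ with $|U'|/y'\ge2|U|/y$. We then pass to $(U',y')$, and otherwise keep the old state.

After at most $\ell$ successes, $|U|\ge t/\ell^3$. Keep $\lceil t/\ell^3\rceil$ of these lines. A random pin $c$ is private to one of them, say $u$, with probability $\Omega(\ell^{-3})$. Then $v\mapsto(M_u)_{cv}$ separates $x$ from $x'$ modulo 2. Lemma 2.2 gives common pins for all pairs. ∎

### A.2 Proposition 3.3 for the remaining graphs

From now on $\lambda\le3m\mu$ and $h\ge\ell^{2000}$. Put
$$P=A/d,\qquad \nu=\max(\lambda,\mu),\qquad \Delta=d/\nu,\qquad r=\lambda h/d,\qquad \xi=\max(\theta,m)/d.$$
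The parameter identities give $\mu\le(1+2/h)d/h$, and so $d\ge h/2$. If $\lambda\ge2\mu$, then $\theta\ge\lambda/2$, so $m\le2d/\lambda$ and $\lambda^2\le6d\mu$. Thus
$$\nu\lesssim d/\sqrt h,\qquad r\lesssim\sqrt h,\qquad m\le 2h/r\ \text{ whenever } r\ge4.\tag{1}$$
We have $\max(\theta,m)\le\nu+\sqrt d$. By (F1) and $\operatorname{tr}A^2=nd$, also $\max(\theta,m)\le d^{1/2}n^{1/4}$. Therefore
$$\xi\lesssim\min(h^{-1/2},\,h^{1/2}n^{-1/4})\le n^{-1/8}.\tag{2}$$

A *random weight* is a random non-negative function on the vertices, each outcome of which is a positive real multiple of a short expression.

**Lemma A.1.** *There are a polylogarithmic $B\ge1$, a set $R$ of at least $0.95n$ vertices inducing minimum degree at least $d/2$, and a random weight $\rho$ with*
$$\mathbb E\rho_u\ge\tfrac12\ \ (u\in R),\qquad \mathbb E\rho_u\le B,\qquad \mathbb E\rho_u\rho_v\le B\ \ (u\ne v),\qquad \mathbb E\rho_u^2\le B\Delta.$$
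*Moreover, every positive value of $\rho$ is at least $B^2\ell^4$.*

We prove this in A.3, and use it here to construct the names.

**Step 1: a feature that prefers $x$.** Fix $x\in R$ and a probability vector $w$ with $w_x=0$. We construct a multiple $g\geq 0$ of a short expression with $g(x)\ge1$ and $\sum_vw_vg(v)\le\frac12$.

A *word* is a positive multiple of a product of copies of $A$ and of diagonal matrices given by samples of $\rho$. A state $(U,y,\varepsilon)$ consists of a set $U\subseteq R$ and, for each $u\in U$, a word $M_u$ with
$$(M_ue_x)_u\ge1,\qquad (M_uw)_u\le\varepsilon,\qquad \sum_{v\ne u}(M_uw)_v\le y.$$
We start from $(\{x\},1,0)$ and stop when $y\le\frac14$. We will check that $\varepsilon\le\frac14$ throughout. At the end, $g=M_u^{\top}\mathbf 1$ is then as required, for any $u\in U$.

*Transfer.* Suppose $|U|\le\Delta/\ell^2$. Each $u\in U$ has at least $d/2$ neighbours $a\in R$. At most $\nu|U|\le d/8$ of them are adjacent to another member of $U$. Since
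$$\sum_{a\in N(u)}\ \sum_{v\ne u}A_{av}(M_uw)_v\le\nu y,$$
the inner sum exceeds $8y/\Delta$ for at most $d/8$ of them. Give the remaining neighbours the word $AM_u$. The new state has
$$|U'|\ge d|U|/4,\qquad y'=2dy,\qquad \varepsilon'=\varepsilon+8y/\Delta.$$

*Restriction.* Suppose $|U|>\Delta/\ell^2$. A sample $\rho$ *hits* $u$ if
$$0<\rho_u\le8B\Delta\qquad\text{and}\qquad\sum_{v\ne u}\rho_v(M_uw)_v\le8By.$$
The moment bounds give $\mathbb E[\rho_u;\text{hit}]\ge\frac12-\frac18-\frac18$.

Let $p_u$ be the probability of a hit with $\tau\le\rho_u<2\tau$. By dyadic pigeonholing, some $\tau\in[B^2\ell^4,8B\Delta]$ has $\sum_up_u\ge|U|/(8\ell\tau)$. Also $p_u\le B/\tau$.

A trial consists of $K=\lceil200B\ell^3\rceil$ independent samples. Let $U'$ be the set of vertices hit at level $\tau$ by at least one of them. Since $Kp_u\le1$,
$$\mathbb E|U'|\ge\frac{K|U|}{16\ell\tau}\ge1,\qquad \mathbb E|U'|^2\le\mathbb E|U'|+\Big(\frac{KB|U|}{\tau}\Big)^2.$$
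So $|U'|\ge K|U|/(32\ell\tau)$ with probability $\Omega(B^{-2}\ell^{-2})$. In that case give $u\in U'$ the word $\rho_u^{-1}\operatorname{diag}(\rho)M_u$, using a sample that hits it at level $\tau$. Then
$$y'=8By/\tau,\qquad \varepsilon'=\varepsilon,\qquad |U'|/y'\ge16|U|/y.$$
After a failed trial, keep the old state.

A transfer divides $|U|/y$ by at most 8. It leaves $|U|\ge d/4$, so it is never followed directly by another transfer. Hence $|U|/y\ge2^i$ after the $i$-th successful restriction, and the process stops after $O(\ell)$ of these. Before each transfer we have $y\le|U|\le\Delta/\ell^2$. Therefore $\varepsilon=O(1/\ell)$ throughout, as promised.

**Step 2: a matrix of large rank.** Start with $g_x=\mathbf 1$. Apply Step 1 with $w$ proportional to $g_x$ off $x$, and multiply $g_x$ by the result. Repeat $\lceil\ell\rceil$ times, or until $g_x$ vanishes off $x$. Then
$$g_x(x)>\sum_{v\ne x}g_x(v).$$
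By Lemma 2.2, one polylogarithmic sequence of samples serves all $x\in R$. After removing scalar factors, the $g_x$ are short expressions over common pins.

The integer matrix $(g_x(v))_{x,v\in R}$ is strictly diagonally dominant. Its determinant is therefore non-zero, and its absolute value is at most $2^{n\operatorname{polylog}n}$. If the corank modulo $p$ is at least $n/20$, then $p^{\lceil n/20\rceil}$ divides the determinant. Only polylogarithmically many primes can do this, so some polylogarithmic prime $p$ gives rank at least $0.9n$.

The $n$ vectors $(g_x(v)\bmod p)_{x\in R}$ thus take at least $0.9n$ distinct values. At least $0.8n$ of them occur only once, and the corresponding vertices have names.

**Step 3: the other vertices.** Let $E$ be the set of unnamed vertices, so $|E|\le n/5$. Since $\|P\mathbf 1_E-(|E|/n)\mathbf 1\|^2\le\xi^2|E|$, all but $O(\xi^2|E|)$ vertices have at least $d/2\ge2\nu$ named neighbours.

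Let $x$ be such a vertex. Any other vertex is adjacent to at most half of its named neighbours. So $x$ is the only common neighbour of some $O(\ell)$ named vertices $a_i$, and $\prod_i(AF_{a_i})$ is a name for $x$. By (2), five rounds of this leave no vertex unnamed. Each round multiplies the cost by $O(\ell)$. ∎

### A.3 Proof of Lemma A.1

Let $J$ denote the all-ones matrix. A *source of size $s\ge1$ and slack $b$* is a random weight $f$ such that:

- every positive value of $f$ is at least $n/(bs)$;
- the numbers $\mathbb Ef_a$ have average 1 and are at most $b$;
- $\mathbb Eff^\top\le b\,(J+hA+(n/s)I)$ entrywise.

We have $(A^3)_{uu}=d\lambda$, and $(A^3)_{uv}\le d+\nu\lambda+d\mu\lesssim d^2/h$ for $u\ne v$. Hence a bound $\mathbb Eff^\top\le b_0J+b_1hA+b_2(n/s)I$ implies, for $\rho=Pf$,
$$\mathbb E\rho_u\rho_v\le b_0+O(b_1)+b_2\frac{h(A^2)_{uv}}{sd}\quad(u\ne v),\qquad \mathbb E\rho_u^2\le b_0+b_1r+b_2\frac hs.\tag{3}$$
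Here $h(A^2)_{uv}/d$ equals $r$ on edges and is at most 2 on non-edges.

Put $L=\ell^{40}$ and $K=\lceil L^3\rceil$. Call a source *good* if $b\le\ell^{10}$ and $r/L^{10}\le s\le h/L$.

**A good source suffices.** By (1) and (3), $\rho=Pf$ satisfies the upper moment bounds of the lemma with $B=O(b(1+r/s))$. Its positive values are at least $h/(bs)$.

- If $s\ge r$, then $B=O(\ell^{10})$ and $h/(bs)\ge\ell^{30}$.
- If $s<r$, then $B=O(\ell^{410})$ and $h/(bs)\gtrsim\ell^{990}$.

In both cases $h/(bs)\ge B^2\ell^4$.

The set $E=\{u:\mathbb E\rho_u<\frac12\}$ has size at most $4\xi^2bn=o(n)$. Delete it, and then repeatedly delete any vertex with more than $d/2$ deleted neighbours. If $E\neq\emptyset$, the deleted set cannot reach size $2|E|$. It would then induce average degree at least $d/2$, whereas the spectral bound is $d(2|E|/n+\xi)$. The remaining vertices form $R$.

It remains to find a good source. For a uniform vertex $z$, the weight $ne_z$ is a source of size 1 and slack 1. It is good if $r\le L^{10}$, so assume $r>L^{10}$. Let $j\ge1$ be the integer with
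$$1/L<\sigma:=d/h^j\le h/L.$$
We use throughout that $(\mu h/d)^i\le2$ for $i=O(\ell)$.

**Growth claim.** *Suppose $r^j\le h$ and $\sigma\le r/L^9$. If there is a source of slack $O(\ell^2)$ and size $s<r/L^{10}$ with $r^{j+1}\le L^2hs$, then there is a good source.*

*Proof.* Let $C$ be the common neighbourhood of $j$ independent uniform pins, and let $g$ be the average of $K$ independent copies of $h^j\mathbf 1_C$. Then $\mathbb Eg_a=1$. Also $\mathbb Eg_ag_{a'}$ is at most $1+2/K$ on non-edges, $1+r^j/K$ on edges, and $1+h^j/K$ on the diagonal.

Replace $f$ by $g\cdot Pf$ and $s$ by $K\sigma s\ge L^2s$. This preserves the first two properties of a source. By (3), the coefficients of the second moment may be replaced by
$$\begin{aligned}
b_0'&=(1+2/K)\,(b_0+O(b_1)+2b_2/s),\\
b_1'&=h^{-1}(1+r^j/K)\,(b_0+O(b_1)+b_2r/s)\lesssim(b_0+b_1+b_2)/L,\\
b_2'&=(1+K/h^j)\,(b_2+b_0s/h+b_1rs/h).
\end{aligned}$$
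The first step multiplies $b_0+b_1+b_2$ by $O(1)$, and each later step multiplies it by $1+O(1/L)$. Stop as soon as $s\ge r/L^{10}$, which takes at most $\ell$ steps. Then $s\lesssim r^2/L^{16}$, so $s\le h/L$ by (1). ∎

**Case 1: $r^{j+1}\le\ell h$.** If $\sigma\ge r/L^{10}$, let $C$ be the common neighbourhood of $j+1$ uniform pins. Then $h^{j+1}\mathbf 1_C$ is a good source of size $\sigma$. Otherwise apply the growth claim to $ne_z$.

**Case 2: $r^{j+1}>\ell h$.** By (1) we have $j\ge2$. Hence
$$d/h>h/L,\qquad \lambda>rh/L.\tag{4}$$
Choose a uniform ordered edge $(x,y)$, and then independent uniform pins $z_1,z_2,\dots$ in $D=N(x)\cap N(y)$. Let $C_i=\bigcap_{t\le i}N(z_t)$, and let $e(C)$ count the ordered edges inside $C$.

A given sequence of $i$ pins has probability $e(C_i)/(nd\lambda^i)$. Summing over sequences, for $j+1\le i\le I:=\lceil200\ell\rceil$ we obtain
$$\mathbb E\frac{|C_{j+1}|}{e(C_{j+1})}\le\frac1M,\qquad \mathbb E\frac{|C_i|(|C_i|-1)}{e(C_i)}\le1+h\Big(\frac\mu\lambda\Big)^i\le2,$$
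where $M=\sigma r^{j+1}/h$. Given the first $i$ pins, the next pin is $z$ with probability $e(C_i\cap N(z))/(\lambda e(C_i))$. Therefore
$$\mathbb E\Big[\frac{|C_{i+1}|}{e(C_{i+1})}\,\Big|\,z_1,\dots,z_i\Big]\le\frac hr\cdot\frac{|C_i|}{e(C_i)}.$$
Since $1/|C|\le|C|/e(C)$, it follows that $\mathbb E\big[|C_i|/|C_{i+1}|\big]\le4h/r$. By Markov's inequality, with probability $1-o(1)$,
$$|C_{j+1}|\ge M/\ell,\qquad |C_{i+1}|\ge\frac{r|C_i|}{h\ell^2}\quad(j+1\le i<I).$$

**Case 2a: $|C_I|\le h/L$ with probability at least $\frac12$.** Consider the first $i\ge j+1$ with $|C_i|\le h/L$. By pigeonholing, there are fixed $i$ and $s\ge1$ with
$$\frac{\min(M,r/L)}{2\ell^2}\le s\le \frac hL$$
such that the event $\mathcal E=\{s\le|C_i|<2s\}$ has probability $\Omega(\ell^{-2})$. For distinct $a,a'$,
$$\Pr(a,a'\in C_i,\ \mathcal E)\le\frac{4s^2\,((A^2)_{aa'})^i}{nd\lambda^i}\lesssim\frac{s^2}{n^2}(1+hA_{aa'}).$$
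Summing over $a'$ and using $|C_i|\ge2$ gives $\Pr(a\in C_i,\ \mathcal E)\lesssim s/n$. So $(n/|C_i|)\mathbf 1_{C_i}$, conditioned on $\mathcal E$, is a source of size $s$ and slack $O(\ell^2)$.

If it is not good, then $s<r/L^{10}$ and $M\le2\ell^2s<r/L^9$. In that case
$$\sigma\le M,\qquad \frac{r^j}{h}=\frac{M}{\sigma r}\le1,\qquad \frac{r^{j+1}}{hs}=\frac{M}{\sigma s}\le L^2,$$
and the growth claim applies.

**Case 2b: otherwise.** We first show that the graph has many large cliques, and then cut one of them down.

*Large cliques.* Let $H$ be the set of vertices with at least $0.99\lambda$ neighbours in $D$. With probability $1-o(1)$ we have $C_I\subseteq H$. So $|H|>h/L$ for at least a third of the edges.

For such an edge, apply $\phi^\top A\phi\ge-m\|\phi\|^2$ to $\phi=\mathbf 1_H/|H|-\mathbf 1_D/\lambda$. By (1) and (4),
$$1+e(D)/\lambda^2-1.98\ \ge\ -m(1/|H|+1/\lambda)=-o(1).$$
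So at least $0.9\lambda$ vertices of $D$ have at least $0.6\lambda$ neighbours in $D$. Any two of them have more than $\mu$ common neighbours, and are therefore adjacent.

Call a maximal clique of size at least $0.9\lambda$ a *line*. We have shown that lines cover at least a third of the edges. A line has at most $\lambda+2$ vertices. A vertex outside it has a non-neighbour in it, and hence at most $\mu$ neighbours in it.

Two lines cannot share an edge. Their union would have at least $1.8\lambda-\mu$ vertices, all adjacent or equal to both ends of that edge. Thus there are $\Theta(nd/\lambda^2)$ lines, and a vertex lies on $\Theta(d/\lambda)\gg1$ of them on average. Counting intersecting pairs of lines gives $n(d/\lambda)^2\lesssim(nd/\lambda^2)^2$, that is, $\lambda^2\lesssim n$. Together with (4),
$$r/L\le\lambda/h\lesssim h/r.\tag{5}$$

Every pair in a line $Q$ has exactly $\lambda_Q=\lambda+2-|Q|$ common neighbours outside $Q$. At least $|Q|d/2\ge2n$ edges leave $Q$, so Cauchy–Schwarz gives $\lambda_Q\gtrsim d/h$.

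Choose $\lambda'$ such that an $\Omega(1/\ell)$ fraction of the lines have $\lambda'\le\lambda_Q<2\lambda'$, and let $Q$ be uniform among these. Then, for distinct $a,a'$,
$$\Pr(a\in Q)\lesssim\frac{\ell\lambda}n,\qquad \Pr(a,a'\in Q)\lesssim\frac{\ell\lambda^2}{nd}A_{aa'}.\tag{6}$$

*Cutting a line.* Choose a uniform ordered pair of distinct vertices in $Q$. Let $D'$ be its set of common neighbours outside $Q$, and draw independent uniform pins $z_t\in D'$. Put $C_i'=Q\cap\bigcap_{t\le i}N(z_t)$.

Given $Q$ and the first $i$ pins, the chosen pair is uniform in $C_i'$. Summing over the next pin as before gives $\mathbb E\big[|C_i'|/|C_{i+1}'|\big]\le2d/\lambda'$.

This sequence cannot stay large. Let $H'\subseteq Q$ consist of the vertices adjacent to at least half of $D'$, and take
$$\phi=\mathbf 1_{H'}/|H'|-\mathbf 1_Q/|Q|-0.4\cdot\mathbf 1_{D'}/\lambda_Q.$$
The first two terms form a vector of sum zero on a clique, so their quadratic form is non-positive. Hence
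$$\phi^\top A\phi\le-0.8\big(\tfrac12-\mu/|Q|\big)+0.16\le-0.2.$$
Also $\|\phi\|^2\le1/|H'|+1/\lambda_Q$, and $m/\lambda_Q=o(1)$ by (1) and (4). So $|H'|\le6m\le h/L$. With probability $1-o(1)$ we have $C_I'\subseteq H'$.

Stop and condition as in Case 2a. By (6), the chosen pair is any given edge with probability $O(\ell/(nd))$. We obtain a source of slack $O(\ell^3)$ and size $s_0\ge1$ with
$$\frac{h\lambda'}{2dL\ell^2}\le s_0\le \frac hL.$$

*A last enlargement.* If this source is not good, then $s_0<r/L^{10}$. Average $K$ independent copies of it. Clearing denominators shows that the average $f_1$ is again a random weight. It is a source of slack $O(\ell^6)$ and size $s_1=Ks_0\in[h\lambda'/d,\ r]$.

Take a fresh line $Q$ and put
$$\rho'=P(f_1\mathbf 1_{V\setminus Q}),\qquad f=\frac n{|Q|}\,\mathbf 1_Q\cdot\rho'.$$
Given $Q$, the bound (3) applies to pairs in $Q$ with $(A^2)_{aa'}$ replaced by $\lambda_Q$. It gives $\mathbb E\rho_a'\rho_{a'}'\lesssim\ell^6$ and $\mathbb E(\rho_a')^2\lesssim\ell^6h/s_1$. By (6), with $s=s_1\lambda/h$,
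$$\mathbb Eff^\top\lesssim\ell^7\big(hA+(n/s)I\big),\qquad \mathbb Ef_a\lesssim\ell^7.$$
The positive values of $f$ are $\Omega(n/(\ell^6s))$.

The functions $\mathbb E[(n/|Q|)\mathbf 1_Q]$ and $\mathbb Ef_1$ have average 1 and polylogarithmic maximum. Removing $Q$ from the support of $f_1$ changes $\mathbb E\rho'_a$ by $O(\ell^6\lambda/d)$. So by (2), the average of $\mathbb Ef_a$ is $1+o(1)$.

After rescaling, $f$ is a source of slack $O(\ell^7)$. By (5) its size satisfies $r/L\le s\lesssim h/L^7$, so it is good. This completes the proofs of Lemma A.1 and Proposition 3.3. ∎

### A.4 Proof of Theorem 3.4

Let $a$ be large, and put $X=S=\mathbb F_2^a$, $N=5a^2$ and $k=\lfloor c'a^3/\log a\rfloor$ for a small constant $c'>0$.

For $I\subseteq[N]$, call a subspace $W\le\mathbb F_2^I$ *sparse* if it is a coordinate projection of the solution space of a homogeneous system with at most $10k$ variables and equations, each equation involving at most three variables. There are $k^{O(k)}$ sparse subspaces.

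**Lemma A.2.** *There are $x_i\in X$ and $y_i\in S$, for $i\in[N]$, with the following properties.*

1. *Any $\lceil\sqrt a\rceil$ of the $x_i$ are linearly independent, and the same holds for the $y_i$.*
2. *There are no $I$ with $|I|>\sqrt a$, subspace $U\le X$ of dimension at most 4, and sparse $W\le\mathbb F_2^I$ such that*
$$(\varphi(x_i))_{i\in I}\in W\ \text{ for every linear form }\varphi\text{ vanishing on }U,\qquad \sum_{i\in I}u_iy_i=0\ \text{ for every }u\in W.\tag{7}$$

*Proof.* Choose the vectors independently and uniformly. Property 1 fails with probability at most $N^{\sqrt a+2}2^{-a}=o(1)$. Moreover, except with probability $N^a2^{a-a^2/4}=o(1)$, any $a$ of the $y_i$ have rank at least $a/2$. Fix $\epsilon>0$ so small that at most $2^{a^2/4}$ subsets of $[N]$ have size below $\epsilon a^2$.

Let $\sqrt a<|I|<\epsilon a^2$. Condition (7) forces $\sum_{i\in I}x_i\otimes y_i=0$ in $(X/U)\otimes S$. Given the $y_i$, this has probability at most $2^{-(a-4)\varrho}$, where $\varrho$ is the rank of $(y_i)_{i\in I}$. There are $2^{O(a)}$ choices of $U$. The union bound is $o(1)$, using $\varrho\ge\sqrt a$ for the at most $N^a$ sets with $|I|<a$, and $\varrho\ge a/2$ for the others.

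Let $|I|\ge\epsilon a^2$, and fix $U$ and $W$. The two parts of (7) are independent. Their probabilities are at most $2^{-(a-4)(|I|-\dim W)}$ and $2^{-a\dim W}$. The union bound is $2^{O(a^2)}k^{O(k)}2^{-\epsilon a^3/2}$, which is $o(1)$ for small $c'$. ∎

**The graphs.** Let $Z=X\times S\times\mathbb F_2$ and $w=(0,0,1)$. For $\sigma\in\mathbb F_2^N$ put
$$R_\sigma=\{(x_i,s,b):\ i\in[N],\ y_i\cdot s=\sigma_i,\ b\in\mathbb F_2\}.$$
In the addition table of $Z$, exchange the entries of columns $0$ and $w$ in every row of $R_\sigma$. Since $R_\sigma+w=R_\sigma$, the result is a Latin square. Let $G_\sigma$ be its graph, which has $n=2^{4a+2}$ vertices.

For a linear map $\psi:X\to S$, let $\tau_\psi$ apply $(x,s,b)\mapsto(x,s+\psi x,b)$ to rows, columns and symbols. This is an isomorphism from $G_\sigma$ to $G_{\sigma^\psi}$, where $\sigma^\psi_i=\sigma_i+y_i\cdot\psi x_i$.

Fix $\sigma$ and $\sigma'$. For a tuple $\bar v$ of at most two cells, let $U(\bar v)$ be the span of the $X$-parts of their rows and columns. We say that $\bar v$ in $G_\sigma$ *matches* $\tau_\psi\bar v$ in $G_{\sigma'}$ if $\sigma_i^\psi=\sigma_i'$ whenever $x_i\in U(\bar v)$.

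**Matching tuples have the same rooted counts.** Applying $\tau_\psi$ reduces the claim to $\psi=0$. The root cells then have the same symbols in both squares.

Consider a rooted homomorphism count from a graph on at most $k$ vertices. Give each vertex three variables $r,c,e\in Z$, for its row, column and symbol. Adjacency is an integer combination of products of equalities between such variables. The indicator that $(r,c,e)$ is a cell is
$$\mathbf 1[r+c+e=0]+\mathbf 1_{R_\sigma}(r)\,\mathbf 1[c\in\{0,w\}]\,\big(\mathbf 1[r+c+e=w]-\mathbf 1[r+c+e=0]\big).$$
Expand, and merge equal variables. Each term is a sum of $\prod_{v\in T}\mathbf 1_{R_\sigma}(r_v)$ over the solutions of at most $2k$ linear equations, with the root variables fixed. Each equation has at most three variables, and the equations are homogeneous in the $X$-parts and the $S$-parts. The last coordinate of $Z$ contributes a factor independent of $\sigma$.

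Fix the $X$-parts of a solution. The contribution vanishes unless each $r_v$ with $v\in T$ has $X$-part $x_{i(v)}$ for some index $i(v)$. Writing $s_v$ for its $S$-part, we then have
$$\mathbf 1_{R_\sigma}(r_v)=\tfrac12\big(1+(-1)^{\sigma_{i(v)}+y_{i(v)}\cdot s_v}\big).$$
Expand the product over subsets $T'\subseteq T$. The term of $T'$ depends on $\sigma$ only through the sign $(-1)^{\sum_{i\in I}\sigma_i}$, where $I$ is the set of indices occurring an odd number of times in $T'$.

Let $W_0$ be the space of scalar solutions of the homogeneous system with the root variables set to zero. The sum over the $S$-parts is a character sum. It vanishes unless $\sum_{v\in T'}u_vy_{i(v)}=0$ for all $u\in W_0$.

Suppose it does not vanish. Add equations making $u_v$ depend only on $i(v)$ for $v\in T'$, and project to the indices in $I$. This gives a sparse $W$ satisfying the second part of (7). It also satisfies the first part with $U=U(\bar v)$, as we see by applying $\varphi$ to the fixed $X$-parts.

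By Lemma A.2, $|I|\le\sqrt a$. The $y_i$ with $i\in I$ are then independent, so $W=0$, and hence $x_i\in U(\bar v)$ for all $i\in I$. The sign is therefore the same for $\sigma$ and $\sigma'$.

**Message passing does not help.** Let $\bar v$ have length at most one and match $\bar v'$ through $\psi$. Fix the $X$-parts of a further cell $u$.

By property 1, at most four of the $x_i$ lie in $U(\bar v,u)\setminus U(\bar v)$, and their $y_i$ are independent. For these indices choose vectors $s_i$ dual to the $y_i$, and linear forms $\varphi_i$ that vanish on $U(\bar v)$ and satisfy $\varphi_i(x_i)=1$. Adding a suitable sum of the maps $x\mapsto\varphi_i(x)s_i$ to $\psi$ gives a map $\psi'$ through which $(\bar v,u)$ matches $(\bar v',\tau_{\psi'}u)$.

The map $\tau_{\psi'}$ permutes the cells with the given $X$-parts. So there is a bijection $u\mapsto u'$ on all cells such that $(\bar v,u)$ matches $(\bar v',u')$. Matching pairs have the same adjacency and the same structural features, and their entries match individually. By induction on the layers, matching vertices have equal states. The case of the empty tuple shows that the readouts agree.

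**Many of the graphs are non-isomorphic.** The rows, columns and symbols are exactly the cliques of size $|Z|$, and disjointness sorts them into their three classes. An isomorphism $G_{\sigma'}\to G_\sigma$ therefore permutes the three classes and maps their members bijectively.

Choose an affine basis of $Z$ avoiding $0$ and $w$. Outside the columns $0$ and $w$, the entries are $r+c$, whatever $\sigma'$ is. Hence the images of row $0$ and of the basis columns determine the images of all rows and symbols, and then of all columns other than $0$ and $w$. Together with the images of those two columns, they determine the isomorphism and thus $\sigma'$.

An isomorphism class therefore contains at most $6|Z|^{2a+5}=2^{4a^2+O(a)}$ of the $2^{5a^2}$ graphs. ∎

### A.5 Proof of Theorem 3.5

In this proof expressions may have rational coefficients. Let $G$ be a Latin square graph of order $q>54$, and let $G'$ be 4-equivalent to it. By (F3), $G'$ is also a Latin square graph of order $q$.

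**Multiplication has constant cost.** Call the rows, columns and symbols *lines*. A triangle has $q-3$ common neighbours if it lies on a line, and at most one otherwise. Two lines share $0$ or $q$ cells if they are in the same class, and one cell otherwise. Quadratic interpolation therefore gives constant-cost indicators for collinearity, and for two edges lying on lines of the same class.

A *frame* is a cell $o$ together with two edges at $o$ in different classes, which we declare to be rows and columns. Let $Q$ be the row through $o$. For $x,y\in Q$, take the cell in the column of $o$ with the symbol of $x$. Move along its row to the column of $y$, and let $x\circ y$ be the cell of $Q$ with the symbol found there.

Then $(Q,\circ)$ is a quasigroup whose Latin square graph is the given graph. The indicators of being a frame and of $x\circ y=z$ are constant-cost expressions, valid in both $G$ and $G'$.

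**Short products.** Fix a frame of $G$. If $Y\subseteq Q$ has density $\delta$, then for $K$ uniform elements $g_i$ the set $\bigcup_iY\circ g_i$ misses an expected fraction $(1-\delta)^K$ of $Q$. Start from one element and iterate $t$ times, where $K^t\ge q^2$. This gives $Kt+1$ elements from which every element of $Q$ is obtained by $t$ multiplications.

Taking $K=2$ gives $s=O(\ell)$ *generators*. Taking $K=\lceil\sqrt\ell\rceil$ gives $O(\ell^{3/2})$ *auxiliary elements*. All auxiliary elements can be computed from the generators by $O(\ell^{5/2})$ multiplications. Each element of $Q$ then needs only $O(\ell/\log\ell)$ further multiplications.

**Few tests suffice.** An *assignment* in $G$ or $G'$ is a frame together with $s$ elements of its quasigroup. There are $2^{O(\ell^2)}$ assignments. Evaluating the chosen products at an assignment defines a map $f$ from $Q$ to that quasigroup. The *type* of the assignment records, for all $x,y\in Q$, whether $f(x)=f(y)$ and whether $f(x)\circ f(y)=f(x\circ y)$.

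If $G'\not\simeq G$, the type of the identity map does not occur in $G'$. Apply Lemma 2.1 to the types whose multiplicities in $G$ and $G'$ differ. It gives $O(\ell^2)$ tests, with prescribed outcomes, that are satisfied by different numbers of assignments in the two graphs.

This number is an expression. It sums over the assignment, over the products computing the auxiliary elements, and over the products needed for the chosen tests. Its cost is
$$O(\ell^{5/2})+O(\ell^2)\cdot O(\ell/\log\ell)=O(\log^3n/\log\log n).\qquad∎$$
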